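# Optimal Flow Through Networks with Gains in $\tilde O(m^3+m^2n^{3/2})$ Expected Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal-flow problem with gains is the linear program with bounded variables and at most two nonzero coefficients in each column. This paper gives a faster strongly polynomial method for it in the real-number model. Let the network have $n$ nodes, $m$ branches, finite capacities, and gains and costs of either sign. A randomized algorithm finds exact primal and dual optima, or proves infeasibility, in an expected $\tilde O(m^3+m^2n^{3/2})$ arithmetic operations and comparisons. It repeats three steps:

1. Forecast how the range of each reduced cost will shrink as the optimality gap is lowered.
2. Find how far the forecast can be confirmed, using approximate flow problems with polynomially bounded data.
3. Continue from that point by an exact basis computation.

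Only $O(m^2\log^2m)$ repetitions are needed.

---

THE WORK needed to solve a network problem exactly should depend on the size of the network, and not on the numbers attached to its branches. Jewell [10] gave a primal-dual method for networks with gains, and his main result is that it reaches the optimum in finitely many cycles. Bounds polynomial in the size of the network are now known, but their degree is high. Approximate problems with numbers of moderate size can be solved much faster.

This paper reduces the exact problem, with arbitrary real numbers, to $\tilde O(m^2)$ such approximate problems. Here $\tilde O$ hides powers of $\log m$.

## FLOW PROBLEMS WITH GAINS

Let $A$ be a real $n\times m$ matrix with no zero row and at most two nonzero entries in each column $A_e$. Rows are *nodes* and columns are *branches*. Jewell's branch $(i,j)$ has entries $1$ and $-K_{ij}$, where the gain $K_{ij}$ may have either sign.

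*Primal Problem*

$$\text{Minimize } c\cdot x\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u.\tag{1}$$

*Dual Problem*

$$\text{Maximize } b\cdot y-\sum_e u_e\max(0,-c_e(y)),\qquad c_e(y)=c_e-A_e\cdot y.\tag{2}$$

**THEOREM.** *For real data with finite capacities, a Las Vegas algorithm finds optimal solutions of (1) and (2), or proves (1) infeasible, in an expected $\tilde O(m^3+m^2n^{3/2})$ arithmetic operations, comparisons and coin tosses. For rational data all computed numbers have polynomial length, provided that rounding to a power of two is also admitted as an operation.*

## EARLIER SOLUTION TECHNIQUES

Goldberg, Plotkin and Tardos [7] gave polynomial combinatorial methods for maximal flow with gains, and Wayne [19] did so for optimal flow. Végh [18] and Olver and Végh [14] solved the maximal-flow problem in strongly polynomial time. Fast approximate methods, whose running times depend on the size of the numbers, are due to Daitch and Spielman [6] and to Jiang, Kapralov, Li and Sidford [11].

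The closest earlier result is the strongly polynomial algorithm of Dadush, Koh, Natura, Olver and Végh [3, 4]. They bound the straight-line complexity of each variable by $\tilde O(mn)$ in an uncapacitated network. The interior point method of [1] then takes $\tilde O(m^{5/2}n)$ iterations. Even at $m$ operations per iteration this gives $m^{7/2}n$, while the bound of the Theorem is at most $\tilde O(m^3\sqrt n)$. Their algorithm is deterministic, permits infinite capacities and needs no rounding operation; those features are not claimed here. General linear programming has recently become strongly polynomial as well, with exponent 50 in Li, Tang and Fang's improvement [13] of an algorithm of OpenAI.

Several ideas below are borrowed. The ranges and the long step are versions of the max central path and the polarized segments of [1]. Counting crossings of scales goes back to Vavasis and Ye [17], and obtaining exact solutions from approximate ones to Tardos [16] and to [5]. Propagating labels along best-gain paths comes from [7, 14], contraction by weight classes from work such as [12], and the staged start from [4].

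The new element is a forecast that passes over many bends of the central path at once, together with a proof that only $\tilde O(m^2)$ forecasts are needed.

Four results are used without proof.

**(Q1)** [11, Theorem 1.2] Consider a feasible program (1) with $u=\mathbf 1$. Suppose that $W$ bounds the absolute values of its data and of the reciprocals of its nonzero matrix entries. In time $\tilde O((m+n^{3/2})\,\mathrm{polylog}(W/\delta))$ one can find, with high probability, an $x\in[0,1]^m$ with $\|Ax-b\|_\infty\le\delta$ and cost at most the optimum plus $\delta$.

**(Q2)** [2] In a directed graph with polynomially bounded integer lengths, a Las Vegas algorithm finds shortest paths from a source, or a negative cycle, in time $\tilde O(m)$.

**(Q3)** (Goemans; see [15].) A sequence of positive $\{0,\pm1\}$-combinations of $m$ fixed real numbers, each term at most half the preceding one, has length $O(m\log m)$.

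**(Q4)** [9] A system of $m$ linear inequalities in $n$ unknowns, with at most two unknowns in each, can be solved or found infeasible in $O(mn^2\log m)$ operations, in strongly polynomial time.

## SCALES AND RANGES

Lemma 11 reduces the problem to a *normal form*, which is assumed until then. In normal form every column is nonzero and has at most one positive and one negative entry, $A$ has rank $n$, and some feasible flow has $0<x<u$.

The symbol $m$ serves only as an upper bound on the number of branches, so it may be assumed large. We write $X\lesssim Y$ for $X\le m^{O(1)}Y$, $X\approx Y$ when this holds both ways, and $O^*(Y)$ for a quantity of absolute value $\lesssim Y$. **The hidden exponents are absolute.** They do not depend on $\Gamma=m^{k}$, where $k$ is a sufficiently large even constant.

Each branch $e$ gives two *arcs* $a$:

- one with linear form $\ell_a(d)=A_e\cdot d$ and residual capacity $r_a(x)=u_e-x_e$;
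- one with $\ell_a(d)=-A_e\cdot d$ and $r_a(x)=x_e$.

Write $\ell_a(d)=pd_i-qd_j$ with $p,q\ge0$. The arc has *tail* $i$ if $p>0$, *head* $j$ if $q>0$, and *gain* $q/p$ if it has both. For a cycle $C$, let $\eta(C)$ be the absolute value of the logarithm of the product of its gains. Put $\delta_e(x)=\min(x_e,u_e-x_e)$.

For the analysis, fix optimal solutions $x^*,y^*$, with reduced costs $c^*_e$ and residual capacities $r_a^*$. The *main arc* of $e$ is one with $r_a^*\ge u_e/2$. For a *scale* $g>0$ define

$$\kappa_a=|c_e^*|+g/r_a^*,\qquad K(g)=\{d:\ \ell_a(d)\le\kappa_a\text{ for all }a\},$$

where $\kappa_a=\infty$ if $r_a^*=0$. Let $\pi(g)$ be the greatest element of $K(g)$ minus its least element, and put

$$\sigma_e=\frac g{u_e}+|c_e^*|+\max_{d\in K(g)}|A_e\cdot d|,\qquad \Pi_e=\max_v|A_{ve}|\pi_v,\qquad\theta_e=\frac{\sigma_e}{\Pi_e}.$$

Thus $\pi_v$ is the range of a node price over nearly optimal duals, and $\sigma_e$ bounds the reduced cost. For $\lambda\le1$ we have $\lambda K(g)\subseteq K(\lambda g)\subseteq K(g)$. Hence

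$$\lambda\sigma_e(g)\le\sigma_e(\lambda g)\le\sigma_e(g),\quad\text{and likewise for }\pi_v\text{ and }\Pi_e.\tag{3}$$

On an interval of scales, a function has the *constant law* if it is $\approx$ a constant, and the *linear law* if it is $\approx$ a constant times the scale.

A feasible flow is *centered* at $g$ if its cost exceeds the optimum by $O^*(g)$ and $\delta_e(x)\approx g/\sigma_e(g)$ for all $e$. A centered flow supplies estimates $s_e=g/\delta_e(x)\approx\sigma_e(g)$. It also supplies the vector $x^\circ$ of its nearest bounds, with $x_e^\circ\in\{0,u_e\}$.

## THE THREE SUBROUTINES

Appendix A describes three subroutines.

1. The **centering test** receives a scale $g$, a positive vector $s$ and a vector of bounds $x^\circ$. It returns a flow centered at $g$ or reports failure. It succeeds if the guess is *good*, meaning that $s_e/\Gamma\le\sigma_e(g)\le\Gamma s_e$ and $|x_e^*-x_e^\circ|\le\Gamma g/s_e$ for all $e$.
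2. The **forecast** proposes values of $\pi$, $\Pi$ and $\sigma$ for all smaller scales. Each proposed function has $O(1)$ pieces, and each piece is constant or proportional to the scale.
3. The **long step** receives a centered flow and a partition $(B,N)$ of the branches. It tries to cross an interval on which $\sigma_e$ is linear for $e\in B$ and constant for $e\in N$.

By (3) and Lemma 1, a flow centered at $g$ supplies a good guess for $g/m$. We can therefore *walk* down any fixed power of $\Gamma$ with $O(1)$ tests.

## THE ALGORITHM

The algorithm starts with a centered flow. Its cycles are grouped into *epochs* of $\lceil40m\log_2\Gamma\rceil$ cycles. The scale $g_0$ and the estimates $s^0$ at the beginning of the current epoch are stored. A cycle starting at scale $g$ has five steps.

**Step 1.** Make the forecast, and list all its breakpoints as $g=h_0>h_1>\dots>h_r>h_{r+1}=0$.

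**Step 2.** By bisection on the index, find $j$ such that the centering test succeeds at $h_j$ and fails at $h_{j+1}$. Each test uses the forecast and the bounds $x^\circ$ from the start of the cycle. Count $h_0$ as a success and $0$ as a failure. The outcomes need not be monotone for bisection to find such a $j$.

**Step 3.** Walk from $h_j$ to $g_1=h_j/\Gamma^3$.

**Step 4.** Let $B$ consist of the branches whose forecast is linear on $(h_{j+1},h_j)$, and let $N$ be the rest. Attempt the long step. If it returns an optimal flow, stop. Otherwise let $g_2\le g_1$ be the scale reached.

**Step 5.** Walk to $g'=g_2/\Gamma^5$ and begin a new cycle.

## EXTENSIONS AND EXAMPLES

Piecewise-linear convex costs on bounded intervals are covered by parallel branches, with $m$ counting the pieces. Maximal flow is covered by treating the input as a variable of cost $-1$, bounded by the total capacity of the source row.

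For Jewell's complete network on $N+1$ nodes the bound is $\tilde O(N^6)$. For sparse networks, such as warehousing models with evaporation, it is $\tilde O(n^{7/2})$. The term $m^2n^{3/2}$ comes only from (Q1); all other work is $\tilde O(m^3)$.

## APPENDIX A: THE SUBROUTINES

For a basis $T$ write $A_e=\sum_{f\in T}t_{fe}A_f$. Given weights $s$, the *scaled entries* are $|t_{fe}|s_f/s_e$. The basis is *well conditioned* if these are all $\lesssim1$. Its reduced costs are denoted by $\bar c$.

### The Centering Test

Put $\omega_e=g/s_e$, and let $M$ be a power of two in $[\Gamma^2,2\Gamma^2]$. Let $\varphi$ be a continuous convex function on the real line with slope $-M$ below $1/M$, slope $0$ above $M$, and slope $-2^{-i}$ on each intervening interval $[2^i,2^{i+1}]$.

1. Find a well-conditioned basis for $s$ (Lemma 2). Let $x^0$ solve $Ax^0=b$ and agree with $x^\circ$ off the basis. Fail unless $|x^0-x^\circ|\le M\omega$ and $|\bar c|\le Ms$.
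2. Using Lemma 3, minimize
$$F(x)=\bar c\cdot x/g+\sum_a\varphi(r_a(x)/\omega_e)$$
to within $1/100$, subject to $Ax=b$ and $|x-x^0|\le2M\omega$.
3. Return $x$ if $\delta(x)\ge4\omega/M$ and $|x-x^\circ|\le M\omega/4$. Otherwise fail.

### The Forecast

The forecast is for the scale $h=\lambda g$. Lemma 2 gives $\tilde\pi\approx\pi(g)$. From it compute $\tilde\Pi_e$ and $\tilde\theta_e=s_e/\tilde\Pi_e$.

**1. States.** A branch is *shrinking* if $(s_e/g)/(s_e^0/g_0)<\Gamma$. Otherwise it is *steady* if $s_e^0/s_e<\Gamma$. Otherwise it is *free*. The main arc of a free branch is taken to be the one leading away from $x_e^\circ$.

**2. Clusters.** The branches with $\tilde\theta_e\le1/\Gamma$ form connected components, called *clusters*. Find a minimum spanning forest of them with keys $\tilde\theta$, and the gains of its fundamental cycles.

Let $e$ be free with $\tilde\theta_e<\Gamma^{-2}$. A *partner* of $e$ is a nonfree branch $f$ of its cluster with $\tilde\theta_f$ within a factor $\Gamma$ of $\tilde\theta_e$. If $e$ has no partner, it is *critical*.

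**3. Ceilings.** The ceiling of node $v$ is the least of the following values that apply:

- (i) $\tilde\pi_v$;
- (ii) $\lambda\tilde\Pi_f/|A_{vf}|$, for each shrinking branch $f$ at $v$ with $\Gamma^{-5}<\tilde\theta_f\le\Gamma$;
- (iii) $\lambda\tilde\pi_v$, if the cluster of $v$ has a shrinking branch $f$ with $\tilde\theta_f$ within a factor $\Gamma^2$ of $|\mathrm{gain}(C)-1|$ for some fundamental cycle $C$.

**4. Test walks.** In each cluster that has critical branches choose one, $e$. Among the branches of that cluster with $\tilde\theta\le\Gamma\tilde\theta_e$, take the main arcs of the free ones and both arcs of the others. In the strong component containing the tail of the main arc of $e$, build an in-tree and an out-tree at a common root. Each arc of the component gives a closed walk through the root along these trees. The *test walk* is one whose gain is farthest from $1$ in ratio.

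**5. Labels.** Let $D$ consist of the two-ended main arcs of free branches, and both arcs of each nonfree branch with $\tilde\theta\le\Gamma^{-5}$. Inflate every gain in $D$ by a factor between $1+\Gamma^{-4}$ and $1+3\Gamma^{-4}$.

A node is *blocked*, and its ceiling is reset to zero, if

- it is the tail of a headless main arc of a free branch, or
- its cluster has a test walk of gain below $1$, or
- it lies on a cycle of $D$ of inflated gain below $1$.

Let $\hat U_v$ be the minimum, over paths in $D$ starting at $v$, of the inflated gain times the ceiling of the last node. The empty path is included. Define $\hat L_v$ in the same way with $A$ replaced by $-A$, which reverses all arcs and inverts their gains. Put $\hat\pi_v=\max(\hat U_v,\hat L_v,\lambda\tilde\pi_v)$, and define $\hat\Pi_e$ from $\hat\pi$.

**6. Output.** Put $\hat\sigma_e=\lambda s_e$ if $e$ is shrinking, and $\hat\sigma_e=s_e$ if it is steady. A free branch with a partner uses the same one of these two formulas as a chosen partner. For the remaining free branches put $\hat\sigma_e=\tilde\theta_e\hat\Pi_e$.

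### The Long Step

Let $x$ be centered at $g$, with estimates $s$, nearest bounds $x^\circ$ and a well-conditioned basis $T$.

1. Obtain $\hat x$ from $x$ by moving the branches of $N\setminus T$ to $x^\circ$ and solving for the basic flows.
2. Let $\varepsilon$ be the largest of
   - the scaled entries with $f\in T\cap B$, $e\in N$;
   - $g/(u_es_e)$ for $e\in N$.
3. Let $\nu$ be the largest of
   - the scaled entries with $f\in T\cap N$, $e\in B$;
   - $|\hat x_f-x_f^\circ|s_f/g$ for $f\in T\cap N$;
   - $|\bar c_e|/s_e$ for $e\in B$.
4. Do nothing unless $\varepsilon,\nu\le\Gamma^{-1/2}$. In that case, return $\hat x$ as optimal if $\nu=0$. If $\nu>0$, put $\lambda=\Gamma^{1/2}\nu$ and run the centering test at $\lambda g$, with guess $\lambda s$ on $B$ and $s$ on $N$, and bounds $x^\circ$.

The two maxima of scaled entries are replaced by upper estimates, accurate up to $\approx$, from Lemma 2.

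## APPENDIX B: PROOF OF THE SUBROUTINES AND OF THE THEOREM

We first prove the centering test, then the forecast, and then the long step, assuming that all random computations succeed. A count of monotone quantities finishes the proof.

The norm $\|d\|$ means $\max_e|A_e\cdot d|/\sigma_e$ at the scale under discussion. In Lemmas 2 and 3 the given weights $s$ replace $\sigma$.

### Centering

**LEMMA 1.**

*(a) $K(g)$ has a greatest and a least element. Some $z\in K(g)$ satisfies $\ell_a(z)\le\kappa_a-\sigma_e/(4m)$ for every arc. Hence $\pi_v\approx\max\{|d_v|:\|d\|\le1\}$.*

*(b) Let $t\ge1$. If feasible flows $x,x'$ are within $tg$ of optimal, then $\delta_e(x)$ and $|x_e-x'_e|$ are $\lesssim tg/\sigma_e(g)$. If $y$ is within $tg$ of dual optimal, then $|c_e(y)|\le t\sigma_e(g)$.*

*(c) There are a centered flow $x^g$ and prices $y^g$ with duality gap at most $mg$ and $c_e(y^g)=g/x_e^g-g/(u_e-x_e^g)$.*

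(a) The set $K(g)$ is closed under coordinatewise maxima and minima. Let $d$ be a recession direction, and take a feasible $x$ with $0<x<u$. The terms of $\sum_e(x_e-x_e^*)A_e\cdot d=0$ are all nonpositive, and $A_e\cdot d=0$ whenever $x_e^*$ is interior. So every $A_e\cdot d$ vanishes, and $d=0$. Thus $K(g)$ is bounded.

The largest slack of arc $a$ over $K(g)$ is at least $\kappa_a$ and at least $\max_{K(g)}|A_e\cdot d|$, hence at least $\sigma_e/2$. Average the maximizing points to obtain $z$. Then $K(g)$ contains a ball of radius $1/(4m)$ and lies in the unit ball.

(b) The duality gap of $(x,y)$ is
$$\sum_e x_e\max(0,c_e(y))+(u_e-x_e)\max(0,-c_e(y)).$$
It is at least $\delta_e(x)|c_e(y)|$. For $y\in y^*+K(g)$ it is at most $(t+2m)g$. Together with $\delta_e\le u_e$, this bounds $\delta_e(x)$. Applying the bound along the segment from $x$ to $x'$ bounds $|x_e-x_e'|$. A dual solution within $tg$ of optimal lies in $y^*+K(tg)$, which gives the last claim.

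(c) Minimize $c\cdot x-g\sum_a\ln r_a(x)$ subject to $Ax=b$, and let $y^g$ be the multipliers. Each branch adds at most $g$ to the gap. By (b),
$$g/\delta_e(x^g)\le|c_e(y^g)|+2g/u_e\le(m+2)\sigma_e.\qquad∎$$

Three consequences will be used freely. First, $\sigma_e\le\kappa_a+2\Pi_e$ for either arc, and $\kappa_a\le2\sigma_e$ for the main arc. Second, constraints with $\kappa_a>2\sigma_e$ are nowhere tight, so they may be omitted from $K(g)$. Third, $\|\pi\|\le2$. Hence a branch with $\theta_e\le1/8$ has two ends, and

$$\frac{q\pi_j}{p\pi_i}=1+O(\theta_e),\qquad\left|\frac{d_i}{\pi_i}-\frac{d_j}{\pi_j}\right|\lesssim\theta_e\|d\|.\tag{4}$$

**LEMMA 2.** *For any positive weights $s$, the following can be found in $\tilde O(m)$ operations:*

- *a well-conditioned basis;*
- *a vector $\mu>0$ with $\|\mu\|\lesssim1$ and $\mu_v\approx\max\{|d_v|:\|d\|\le1\}$;*
- *the largest scaled entry in a given submatrix, up to $\approx$.*

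Divide column $e$ by $s_e$. Call its nonzero entries *live terms*, and their absolute values *weights*. Maintain trees of nodes, initially singletons, scaled so that each tree column has the form $w(d_i-d_j)$.

Repeatedly take the unretired tree with the fewest original terms, and put into $T$ the column $f$ of its heaviest live term.

- If $f$ has another live term, rescale the chosen tree to equalize the two weights, and join the two trees by $f$. In each column with a live term in both trees, move the lighter term to the node of the heavier and add them. Their signs are opposite, so the weight does not increase.
- Otherwise retire the tree and delete its terms.

By induction on joins, every column on the tree path between two live terms has weight at least that of the lighter term.

Suppose $|A_f\cdot d|\le s_f$ on $T$. Moving a lighter term to a heavier one changes the value of its column at $d$ by at most $n$. At a retirement, each deleted term has value at most $n+1+E$, where $E$ is the error already incurred by the selected column. A column that still has a live term has been altered at most once. So the largest error among such columns grows by at most $n+1$ per step, and finally $\|d\|=O(n^2)$.

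A tree with no nonzero live term would give a nonzero vector annihilated by all columns, which is impossible. Thus $T$ has $n$ columns and is well conditioned. Each term is scanned $O(\log m)$ times, because its tree doubles or retires. A system in a basis with at most two entries per column is solved in $O(n)$ operations.

Now solve $A_f\cdot d=\xi_fs_f$ on $T$, with independent uniform $\xi_f\in\{1,\dots,m^{10}\}$. For any fixed vector $(v_f)$, we have $|\sum_f\xi_fv_f|\approx\max_f|v_f|$ except with probability $m^{-10}$. Take $\mu=|d|$, noting that $|A_e\cdot|d||\le|A_e\cdot d|$. For a submatrix, set $\xi_f=0$ outside its rows and inspect $|A_e\cdot d|/s_e$ on its columns. ∎

**LEMMA 3.** *Let $w>0$. Let each $\psi_e$ be convex and piecewise linear on the real line, with $O(\log m)$ pieces, $\psi_e(0)=0$, and slopes at most $1/w_e$ in absolute value. For any constant $k$, the minimum of $\sum\psi_e(z_e)$ subject to $Az=0$, $|z|\le w$ can be attained to within $m^{-k}$, by an exactly feasible $z$, in $\tilde O(m+n^{3/2})$ operations.*

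Take $s=1/w$ and scale the rows by the vector $\mu$ of Lemma 2. Scale the variables, changing signs if needed, so that the entry of largest absolute value in each column is $1$. Now $\|\mathbf 1\|\lesssim1$, and $|d_v|\lesssim1$ on the unit ball.

Let $H$ be a sufficiently large power of $m$, and put $\delta=H^{-1/2}$. Call $e$ *heavy* if $w_e\ge H$. A heavy column has the form $\mathbf 1_i-\mathbf 1_j+\eta_e\mathbf 1_j$ with $\eta_e\lesssim1/w_e$. Call $\eta_e$ times its flow its *loss*. For $W\ge H$,

$$d\text{ varies by }O^*(\|d\|/W)\text{ on each component of }\{e:w_e\ge W\}.\tag{5}$$

Choose a *home* node in each component of the heavy branches.

Put $W_0=1$, and let $W_{l+1}$ be the least $w_e\ge HW_l$. Form $G_l$ by contracting the branches with $w_e\ge H^2W_l$ and, if $l\ge1$, deleting those with $w_e<W_l$. Each branch remains in at most two of these graphs. The total number of their nodes that meet non-loops is $O(n)$, because the graphic ranks of the sets $\{e:w_e\ge W_l\}$ telescope.

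Given a feasible $z$, put $\Psi_e(t)=\psi_e(z_e+t)-\psi_e(z_e)$. The *auxiliary program* minimizes $\sum_l\sum_{e\in G_l}\Psi_e(h^l_e)$ subject to three conditions:

- $|z_e+h_e^l|\le(1+\delta)w_e$ and $|h_e^l|\le H^{3/2}W_l$.
- For $l\ge1$, $h^l$ is an ordinary circulation in $G_l$.
- The vector $Ah^0$, plus the losses of the other $h^l$ placed at their homes, has sum in $[-\delta,\delta]$ over each node of $G_0$.

*The auxiliary optimum is small.* Let $z+h$ be optimal. Remove at most $m$ ordinary cycle flows, agreeing in sign with $h$, until its heavy part is acyclic. The ordinary imbalance of that part is $O^*(H)$ at every node, so the remainder $h^0$ is $O^*(H)$ on every branch.

Assign each removed cycle to the $l$ for which its least $w_e$ lies in $[W_l,HW_l)$. Level $l$ then carries $O^*(HW_l)$, which is $O^*(w_e/H)$ on its contracted branches. Discard those coordinates at every level. Move the remaining losses, each $O^*(1)$, to their homes by adjusting $h^0$ along heavy branches.

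These changes cause errors $O^*(1/H)$ in the costs, the relative bounds and the equations. Since $\Psi_e(t)+\Psi_e(t')\le\Psi_e(t+t')$ when $tt'\ge0$, the auxiliary optimum is at most $\sum\Psi_e(h_e)+O^*(\delta)$.

*An auxiliary solution gives progress.* Let $h'=\sum_lh^l$. For $\|d\|\le1$, use (5) to replace $d$ by a constant on each contracted node, and by its home value in each loss. This shows that $d\cdot Ah'=O^*(\delta)$. Hence $z+h'/2$ becomes an exact circulation after basic corrections of size $O^*(\delta w_f)$. Shrinking by a factor $1-O^*(\delta)$ restores the bounds. By convexity the error in cost is halved, apart from $O^*(\delta)$. Starting at $z=0$, $O(\log m)$ rounds suffice.

*The auxiliary program fits (Q1).* For $l\ge1$, measure flow in units of $W_l$. A loop has only its entry $\eta_eW_l$ at its home. Give a non-loop the column
$$\mathbf 1_i-\mathbf 1_j+H^{-3}\eta_eW_l\mathbf 1_j$$
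in $G_l$, and no entry at its home. For each nontrivial component of $G_l$, choose a root and add a variable $t\in[-H,H]$ with column $\mathbf 1_{\rm home}-H^{-3}\mathbf 1_{\rm root}$.

Summing the equations of the component shows that $t$ is the total loss of its non-loops. Solutions of these equations and ordinary circulations convert into each other by changes of $O^*(H^{-3}W_l)$ on a spanning tree. The estimates above absorb such changes.

Represent cost pieces by parallel columns, and rescale every variable to $[0,1]$. There are $O(n)$ rows and $\tilde O(m)$ columns, and all data are at most $H^{O(1)}$. Round the data to multiples of $H^{-10}$ by bisection, give each equation a further slack of $H^{-9}$, and apply (Q1) with accuracy $H^{-9}$. Even after multiplication by $H^3$, the resulting errors are below $\delta$. ∎

**LEMMA 4.** *The centering test takes $\tilde O(m+n^{3/2})$ operations. Any flow it returns is centered, and it succeeds on a good guess.*

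Lemma 3 applies to $F/(6M^2)$ with $w=2M\omega$. On $(1/M,M)$ the slope of $\varphi$ at $t$ lies between $-2/t$ and $-1/t$.

Suppose $x$ is returned. For a feasible $x'$, put $R=\max_a r_a(x')/r_a(x)\ge1$, and move a fraction $\tau=1/(2R)$ of the way toward $x'$. Each residual capacity changes by a factor in $[1/2,3/2]$, so the point stays in the box. Each barrier term rises by at most $4\tau$. If $R>2$, the maximizing arc has $r_a(x)=\delta_e(x)$, and its term falls by at least $2\tau(R-1)/3$. Since $F$ cannot fall by more than $1/100$,
$$R/2\le8m+2+c\cdot(x'-x)/g.$$
With $x'=x^*$ this bounds the excess cost by $(8m+2)g$. With $x'=x^g$ it gives $\delta_e(x)\ge\delta_e(x^g)/(18m+4)$. So $x$ is centered, with exponents independent of $\Gamma$.

Now suppose the guess is good. Conditioning gives $|x^0-x^\circ|\lesssim\Gamma\omega$ and $|\bar c|\lesssim\Gamma s$, so the first check is passed. Also $\delta(x^g)\gtrsim\omega/\Gamma$ and $|x^g-x^\circ|\lesssim\Gamma\omega$, so $x^g$ lies in the box.

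Write $t_a=r_a(x)/\omega_e$, and $t_a^g$ for its value at $x^g$. On $Ax=b$,
$$F(x)-F(x^g)=\sum_af_a(t_a),\qquad f_a(t)=t/t_a^g-1+\varphi(t)-\varphi(t_a^g).$$
Each $f_a$ is at least $-1$, and it is at least $\rho-1-2\ln\rho$ when $\rho=t/t_a^g\ge1$. At the computed point $f_a(t_a)\le2m$, so $t_a\lesssim t_a^g$.

Suppose some $t_a<4/M$, and move a fraction $1/(4m)$ toward $x^g$. The other terms together rise by at most $1/2$. The value $t_a$ rises by at least $36/M$, within the range where the convex function $f_a$ decreases. Its term therefore falls by at least $f_a(4/M)-f_a(40/M)>2$, a contradiction.

Thus $\delta(x)\ge4\omega/M$. The bound $t_a\lesssim t_a^g$ gives $|x-x^\circ|\lesssim\Gamma\omega$, so $x$ is returned. ∎

### Monotone Quantities

There are three kinds of *curves*, regarded as functions of the scale:

- the cost curves $|c_e^*|/\Pi_e$;
- the capacity curves $g/(r_a^*\Pi_e)$, for $r_a^*>0$;
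- the constant curves $1$ and $\eta(C)$, for cycles with $\eta(C)\le1$.

Curves that vanish identically are ignored. By (3), the ratio of two curves of different kinds is monotone. By (Q3), the constants take only $O(m\log m)$ values when rounded down to powers of two.

To *clip* a number is to replace it by the nearest point of $[\Gamma^{-10},\Gamma^{10}]$. A monotone quantity *moves* on an interval if its clipped value changes by a factor of at least two. It can move on only $O(\log m)$ nonoverlapping intervals. We use three families of monotone quantities:

- **(I)** the $O(m^2\log m)$ ratios of curves of different kinds, with the constants rounded;
- **(II)** the $2m$ quantities $|c_e^*|/\sigma_e(g)$ and $\delta_e(x^*)\sigma_e(g)/g$;
- **(III)** within an epoch, the $2m$ quantities $\sigma_e(g_0)/\sigma_e(g)$ and $(\sigma_e(g)/g)/(\sigma_e(g_0)/g_0)$.

An interval $[g',g]$ is *quiet* if nothing in (I) moves on it. It is *calm* if, in addition, nothing in (III) moves on it and nothing in (II) moves on $[g',g_0]$. A function is *stable* if its clipped value has the constant law.

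A *witness* for $e$ is a set of curves of one of two types.

- The trivial witness consists of $1$ and the cost and capacity curves of the main arc of $e$.
- A cycle witness comes from a directed cycle $C$ through that arc, with $\eta(C)\le1$ and all $r_a^*>0$. It consists of $\eta(C)$ and the cost and capacity curves of the arcs of $C$.

The *height* of a witness is the value of its largest curve.

**LEMMA 5.**

*(a) Every witness for $e$ has height $\gtrsim\theta_e$. While a cycle witness has height at most $1/(100m)$, the ratios $\Pi_f/\Pi_e$ along it are fixed up to a bounded factor.*

*(b) If $\theta_e\ge m^{-4}$, the trivial witness has height $\lesssim\theta_e$. Otherwise some cycle witness has height $O(m^2\theta_e)$, and all its arcs satisfy $\kappa\le2\sigma$ and $\theta\le100m\theta_e$.*

(a) For the trivial witness, and for heights above $1/(100m)$, use $\sigma_e\le\kappa_a+2\Pi_e$.

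For a cycle of smaller height $\epsilon$, rescale so that its forms are $d_i-d_j$, except for one that is $d_i-\mathrm{gain}(C)d_j$. Let $P$ be the largest $\pi_v$ on it. Every $d\in K(g)$ has $d_i-d_j\le6\epsilon P$ on each arc. Going round the cycle, any two coordinates of $d$ differ by at most $6n\epsilon P$. So the $\pi_v$ on the cycle agree within a factor two, and $\theta_e=O(n\epsilon)$.

(b) The first claim follows from $\kappa_a\le2\sigma_e$. For the second, call an arc *short* if it satisfies the two stated conditions. Let $X$ be the set of nodes reachable by short arcs from the head of the main arc $a$.

Suppose the tail of $a$ is not in $X$. Put $d=z+20\theta_e\,\pi\mathbf 1_X$, with $z$ from Lemma 1. An arc inside $X$ loses at most $40\theta_e\sigma$ of its slack. An arc with tail in $X$, no head in $X$, and $\kappa\le2\sigma$ is not short, so it loses at most $\sigma/(5m)$. Hence $d\in K(g)$. But (4) gives $\ell_a(z)-\ell_a(d)\ge10\sigma_e$, which is impossible.

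So $a$ lies on a cycle of short arcs, and (4) bounds $\eta$ for that cycle. ∎

**LEMMA 6.** *In a quiet interval:*

*(a) $\theta_e/\eta$ is stable for every constant curve $\eta$.*

*(b) If $\Pi_e/\Pi_f$ has the constant law, then $\theta_e/\theta_f$ is stable.*

For each scale $h$ of the interval, take the witness of Lemma 5(b), and let $\chi_h$ be its largest curve at $h$. Comparison with the curve $1$ shows that such a cycle witness has height below $1/(100m)$ throughout the interval.

By Lemma 5(a), two curves of the same kind from these witnesses keep their ratio, up to a bounded factor. By quietness, two curves of different kinds keep their clipped ratio, up to a bounded factor. In particular $\chi_h$ remains the height of its witness, up to a bounded factor. So for any two scales $h,h'$,
$$\chi_h(h)\approx\theta_e(h)\lesssim\chi_{h'}(h),\qquad\chi_{h'}(h')\approx\theta_e(h')\lesssim\chi_h(h').$$
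The ratio $\chi_h/\chi_{h'}$ must then be $\approx1$. Thus $\theta_e\approx\chi_h$ throughout, for one fixed $h$. The same comparisons of curves now give (a) and (b). ∎

### Forecasting

**LEMMA 7.** *The forecast can be made in $\tilde O(m)$ operations. If $[g',g]$ is calm, then $\hat\pi\approx\pi$, $\hat\Pi\approx\Pi$ and $\hat\sigma\approx\sigma$ throughout it, and $(\hat\sigma,x^\circ)$ is a good guess there.*

Assume calmness, and fix $h=\lambda g$ in the interval.

*States.* By (III), $\sigma_e$ has the linear law for shrinking branches and the constant law for steady ones.

If $e$ is not shrinking, then $g/\sigma_e(g)\lesssim u_e/\Gamma$, because $\sigma_e(g_0)\ge g_0/u_e$. So the current flow and $x^*$ are near the same bound. The main arc is therefore correctly identified, and $|x_e^*-x_e^\circ|=\delta_e(x^*)\lesssim h/\sigma_e(h)$. For a shrinking branch the same bound holds because $g/\sigma_e(g)\approx h/\sigma_e(h)$.

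For a free branch, both quantities in (II) have been multiplied by a factor $\gtrsim\Gamma$ since $g_0$. They are $\lesssim1$ and have not moved, so they are at most $2\Gamma^{-10}$. At scale $h$, therefore,

$$\kappa\lesssim\sigma_e/\Gamma\ \text{ on the main arc},\qquad\kappa\gtrsim\Gamma^{10}\sigma_e\ \text{ on the other arc}.\tag{6}$$

*Branches.* By Lemma 6(a), the branches of a cluster keep $\theta\lesssim1/\Gamma$. By (4), the $\pi_v$ and $\Pi_e$ of a cluster keep their ratios. So by Lemma 6(b), a branch with a partner follows its partner's law.

A free branch has $\theta_e\lesssim1$ by (6). If $\tilde\theta_e\ge\Gamma^{-2}$, then $\theta_e$ has the constant law by Lemma 6(a).

If $e$ is critical, take its cycle witness $C$ at $g$ from Lemma 5(b). By (6), this cycle uses free branches only through their main arcs. Suppose its largest curve belonged to an arc of a branch $f$. Then $\theta_f\approx\theta_e$ and $\kappa\approx\sigma_f$ on that arc, so by (6) $f$ would be a partner. Hence $\eta(C)\approx\theta_e$, and again $\theta_e$ has the constant law.

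It remains to prove that $\hat\pi\approx\pi$.

*Test walks.* Add to $K(h)$ the constraints $\ell_a(d)\le0$ for the main arcs of free branches. By (6), the smaller set still contains $0$ and the ball of radius $1/(8m)$ about $z$. Its greatest and least elements, $U$ and $-L$, satisfy $U,L\ge0$ and $U+L\approx\pi(h)$.

Consider a closed walk of at most $2n$ arcs in a cluster, with $|\ln\mathrm{gain}|\gtrsim\vartheta$. Suppose it uses only main arcs of free branches, and nonfree branches with $\theta(h)\lesssim\vartheta/\Gamma$. Composing the inequalities for $U$ around it gives $U_v\le\mathrm{gain}\cdot U_v+O^*(\vartheta\pi_v/\Gamma)$, and $L$ behaves symmetrically. By (4), throughout the cluster,

$$U\lesssim\pi/\Gamma\ \text{ if the gain is below }1,\qquad L\lesssim\pi/\Gamma\ \text{ if it is above }1.\tag{7}$$

The logarithm of the gain of the witness $C$ above is a signed sum of at most $2n$ of the corresponding logarithms for the closed walks considered in part 4 of the forecast. So the test walk has $|\ln\mathrm{gain}|\gtrsim\theta_e$. Since $e$ has no partner, Lemma 6(a) shows that (7) applies to it with $\vartheta=\eta(C)$.

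*The forecast is not too small.* By symmetry assume $U_v\ge L_v$. On every arc of $D$,
$$pU_i\le qU_j+\epsilon,\qquad qL_j\le pL_i+\epsilon,\qquad\epsilon\lesssim\Gamma^{-5}p(U_i+L_i).$$
By induction along simple paths, every node reachable from $v$ has $U\ge L/2$. Every arc leaving such a node then satisfies $U_i\le(\text{inflated gain})\,U_j$. With (7), this shows that no reachable node is blocked.

All three kinds of ceiling are $\gtrsim\pi(h)$. For (i) this is (3). For (ii) and (iii), $\theta_f$ has the constant law by Lemma 6(a), so $\Pi_f$ has the linear law. Hence $\pi_v(h)\approx U_v\lesssim\hat U_v$.

*The forecast is not too large.* Consider the system $\ell_a(d)\le\sigma_e(h)$, for main arcs of free branches and both arcs of the others. Its solution set contains the unit ball. For any solution $d$, the point $z+d/(4m)$ lies in $K(h)$, since the omitted arcs are redundant by (6). So the system has a greatest solution $V\approx\pi(h)$.

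Every node is the tail of an arc that is tight at $V$. Follow tight arcs from $v$ for as long as they lie in $D$. Each node $w$ reached satisfies $\hat U_v/V_v\le2\hat U_w/V_w$. It suffices to find one whose ceiling is $\lesssim\pi_w(h)$. There are three cases.

1. We meet a headless main arc of a free branch. Its tail is blocked.

2. We meet, at $w$, a nonfree branch $f$ with $\tilde\theta_f>\Gamma^{-5}$. Tightness gives $\Pi_f(h)\approx|A_{wf}|\pi_w(h)$ and $\theta_f(h)\lesssim1$. By Lemma 6(a), $\Pi_f$ has the law of $\sigma_f$. Ceiling (i) suffices if $f$ is steady, and ceiling (ii) if it is shrinking.

3. We close a cycle $C$ in $D$. On each of its arcs, $1-qV_j/(pV_i)\approx\theta(h)$, so its gain is below $1$. If $\eta(C)>\Gamma^{-3}$, its nodes are blocked.

   Otherwise Lemma 6(a) shows that, throughout the interval, all its branches have $\theta\lesssim\eta(C)$ and one of them, $e$, has $\theta_e\approx\eta(C)$. In particular $C$ lies in a cluster.

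   Suppose that cluster has a nonfree branch $f$ with $\tilde\theta_f$ within a factor $\Gamma$ of $\tilde\theta_e$. Then $\pi$ has the law of $\sigma_f$ on the cluster. If $f$ is steady, ceiling (i) suffices. If $f$ is shrinking, note that $C$ is a signed sum of fundamental cycles. Each has $\eta\lesssim\eta(C)$, by (4) and the minimality of the forest. One of them therefore has $\eta\approx\eta(C)$, and ceiling (iii) applies.

   If there is no such $f$, then $e$ is critical, so the cluster has a test walk. Applying (7) to $C$ gives $U\lesssim\pi/\Gamma$. Since $U+L\approx\pi$, the test walk must also have gain below $1$. The cluster is blocked.

Thus $\hat U\lesssim\pi(h)$, and likewise $\hat L\lesssim\pi(h)$. Finally, $\lambda\tilde\pi\lesssim\pi(h)$ by (3).

*Computation.* Each $\hat U_v$ has the form $\min(P_v,\lambda Q_v)$, so two least-gain path computations suffice. Treat the strong components of $D$ separately, using the scaled gains $(q/p)\tilde\pi_j/\tilde\pi_i$.

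Choose the inflation so that the values in $[\Gamma^{-n},\Gamma]$ become integral powers of $1+\Gamma^{-4}$. Temporarily replace the other values by the nearest such power in that range. The exponents are polynomially bounded and are found by bisection. Apply (Q2) to them.

If there is no negative cycle, then no value was raised, because a raised arc would lie on one. The resulting potentials are therefore valid for the true inflated gains.

If there is a negative cycle, set $\hat U=0$ on the component. To see that this is correct, take $h=g$. If some node of the component had $U\ge L$, then $U/\tilde\pi\approx1$ would be a valid potential for the replaced values too. So all its nodes have $L>U$. Its scaled gains are then $\lesssim1$, none was lowered, and the cycle truly has inflated gain below $1$.

Dijkstra's method, run on the components in reverse topological order, finishes the labels. The rest of the forecast needs only sorting and graph searches. The operation count does not depend on calmness. ∎

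### Long Steps

**LEMMA 8.** *Suppose $\varepsilon,\nu\le\Gamma^{-1/2}$ in the long step. Its guess is good for every positive $\lambda\in[\Gamma^{1/2}\nu,1]$. If $\nu=0$, then $\hat x$ is optimal and strictly within its bounds on $B$. In that case every optimal flow equals $x^\circ$ on $N$ and has $\delta_e\lesssim\delta_e(\hat x)$ on $B$.*

Put $x(\lambda)=\hat x+\lambda(x-\hat x)$. On $N$ it lies inside the bounds, at distance $\approx\lambda g/s_e$ from $x^\circ$. On $B$ it differs from $x$ by $O^*(\varepsilon g/s_e)$. So it is feasible.

Let $d$ solve $A_f\cdot d=c_f(y^g)$ on $T\cap B$ and $A_f\cdot d=0$ on $T\cap N$. Put $y(\lambda)=y^g+(1-\lambda)d$. Since
$$c_e(y^g+d)=\bar c_e+\sum_{f\in T\cap N}t_{fe}c_f(y^g),$$
we obtain
$$c_e(y(\lambda))=\begin{cases}c_e(y^g)+O^*(\varepsilon s_e),&e\in N,\\ \lambda c_e(y^g)+O^*(\nu s_e),&e\in B.\end{cases}$$

If $\delta_e(x^g)\ge u_e/4$, then $u_e\lesssim g/s_e$. So $e\in B$, and $e$ adds $O^*(\lambda g)$ to the gap of $(x(\lambda),y(\lambda))$.

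Otherwise $|c_e(y^g)|\approx s_e$, and the reduced cost keeps its sign. That sign favors the bound nearest to $x^g$. The flow $x(\lambda)$ is within $O^*(g/s_e)$ of this bound on $B$, and within $O^*(\lambda g/s_e)$ on $N$, where the bound is $x_e^\circ$.

The whole gap is therefore $O^*(\lambda g)$. Lemma 1(b) and (3) give $\sigma_e(\lambda g)\approx\lambda s_e$ on $B$ and $\sigma_e(\lambda g)\approx s_e$ on $N$. Comparing $x(\lambda)$ with $x^*$ gives the condition on $x^\circ$. For $\nu=0$, let $\lambda\to0$ and use Lemma 1(b) again. ∎

**LEMMA 9.** *Let $[h/\Gamma^3,\Gamma^3h]$ be quiet, and let every $\pi_v$, $\Pi_e$ and $\sigma_e$ have one of the two laws on it. Let $B$ and $N$ be the branches where $\sigma_e$ is linear and constant, respectively. In any basis well conditioned for $\sigma(h)$, all scaled entries between $B$ and $N$ are $\lesssim1/\Gamma$.*

Work at scale $h$. Call an end $v$ of $e$ *significant* if $|A_{ve}|\pi_v\ge\Pi_e/\Gamma^2$. Then $\pi_v$ has the law of $\Pi_e$. Otherwise $|A_{ve}|\pi_v$ would exceed $\Pi_e$ at one end of the interval.

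Take a minimum spanning forest, with keys $\theta$, of the branches with $\theta\le1/\Gamma$. Isolated nodes count as trees. By (4), $\pi$ has a single law on each tree. Also by (4), there is a vector $\mu\approx\pi$ with $A_f\cdot\mu=0$ on the forest. For a non-forest branch with $\theta_e\le1/\Gamma$ and fundamental cycle $C_e$,
$$|A_e\cdot\mu|\approx\eta(C_e)\Pi_e\lesssim\sigma_e.$$

Let $\|d\|\lesssim1$. Then $d/\mu$ is $O^*(1)$ and changes by $O^*(\theta_f)$ across a forest branch $f$. So $d$ is a sum of $n$ pieces $\tau\mu\mathbf 1_X$, of two types:

- $X$ is a whole tree and $|\tau|\lesssim1$. Give this piece the law of $\pi$ on the tree.
- $X$ is the subtree below $f$ and $|\tau|\lesssim\theta_f$. Give this piece the law of $\sigma_f$.

We claim that a piece contributes $O^*(\sigma_e/\Gamma)$ to $A_e\cdot d$ whenever $\sigma_e$ has the other law. A branch with an insignificant end has $\theta_e>1/\Gamma$, so such an end contributes no more than this. We may therefore assume that $e$ has a significant end in $X$. Then $\Pi_e$ has the law of the tree.

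For a whole tree, $\theta_e$ does not have the constant law. By Lemma 6(a), it is not within a factor $\Gamma$ of any constant curve. Either $\theta_e>\Gamma$, or both ends lie in $X$ and $|A_e\cdot\mu|\lesssim\sigma_e/\Gamma$. The claim follows in both cases.

For a subtree, Lemma 6(b) shows that $\theta_e$ and $\theta_f$ are not within a factor $\Gamma$. If $\theta_e>\Gamma\theta_f$, the claim is immediate. Otherwise the forest path of $e$ avoids $f$, so both its ends lie in $X$, and the contribution is $O^*(\theta_f\sigma_e)$.

Thus $d=d^B+d^N$, where $|A_e\cdot d^B|\lesssim\sigma_e/\Gamma$ on $N$ and $|A_e\cdot d^N|\lesssim\sigma_e/\Gamma$ on $B$.

Now take a basic $f\in N$, and choose $d$ with $A_f\cdot d=\sigma_f$ and with zero on the rest of the basis. Then $|A_e\cdot d^B|\lesssim\sigma_e/\Gamma$ on the entire basis, so $\|d^B\|\lesssim1/\Gamma$. Hence $|A_e\cdot d|\lesssim\sigma_e/\Gamma$ on $B$, which is the required bound. The case $f\in B$ is symmetric. ∎

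### Counting and Starting

**LEMMA 10.** *From a centered flow, the algorithm reaches an optimal flow in $O(m^2\log^2m)$ cycles.*

We show first that the interval $[g',g]$ of a nonfinal cycle is not calm. Suppose that it is. By Lemmas 4 and 7, the failure in Step 2 forces $h_{j+1}<g'$. So all $\pi_v$, $\Pi_e$ and $\sigma_e$ have a single law on $[g',h_j]$, and $(B,N)$ is the corresponding partition. Put
$$\lambda_0=\Gamma^3g'/g_1=g_2/(\Gamma^2g_1).$$
Lemma 9 applies at every scale in $[\lambda_0g_1,g_1]$.

On $N$ we have $\sigma_e(g_1)\approx\sigma_e(h_j)\ge\Gamma^3g_1/u_e$. Together with Lemma 9 at $g_1$, this gives $\varepsilon\lesssim1/\Gamma$.

Let $\nu_1$ be the largest scaled entry with $f\in T\cap N$ and $e\in B$. It is $\lesssim1/\Gamma$. At scale $\lambda g_1$ these entries are multiplied by $\approx1/\lambda$, and all the others remain $\lesssim1$. If $\nu_1>\lambda_0$, then at scale $\nu_1g_1$ the basis is well conditioned and has an entry $\approx1$ between $B$ and $N$. This contradicts Lemma 9, so $\nu_1\le\lambda_0$.

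At scale $\lambda_0g_1$ we find $|x_e^*-x_e^\circ|\lesssim\lambda_0g_1/s_e$ on $N$, and $|c_e^*|\lesssim\lambda_0s_e$ on $B$. On all branches, $|x_e-x_e^*|\lesssim g_1/s_e$ and $|c_e^*|\lesssim s_e$. Substitute these bounds in
$$\hat x_f-x_f^*=-\sum_{e\notin T}t_{fe}(\hat x_e-x_e^*),\qquad\bar c_e=c_e^*-\sum_{f\in T}t_{fe}c_f^*.$$
The result is $\nu\lesssim\lambda_0\le\Gamma^{-2}$. So the long step is taken, and
$$g_2/g_1=\Gamma^{1/2}\nu\lesssim\Gamma^{-3/2}g_2/g_1,$$
a contradiction.

Now count. Family (II) moves in only $O(m\log m)$ epochs, and these contain $O(m^2\log^2m)$ cycles. In any other complete epoch, family (III) moves in at most $20m\log_2\Gamma$ cycles, so at least half its cycles are not quiet. Family (I) allows only $O(m^2\log^2m)$ such cycles in the whole run. Hence the algorithm stops within the stated bound, and its output is optimal by Lemma 8. ∎

**LEMMA 11.** *Problem (1) is solved by at most two runs of the algorithm, each in normal form with a known centered flow, on $O(n)$ nodes and $O(m)$ branches.*

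First dispose of zero columns and zero capacities. Then use the doubling of [8]. Replace row $v$ by two copies with right sides $b_v$ and $-b_v$, and give each entry $A_{ve}$ the copies $A_{ve}$ and $-A_{ve}$ in these rows. Distribute the copied entries of $e$ between two columns, so that each column has one copy of each original entry and no two entries of the same sign. Both columns keep the cost and capacity of $e$. Duplicating a flow, or averaging its two copies, shows that the problems are equivalent.

For the first run, put $x=u/2$ and $v=b-Ax$. At each node $i$ add columns $\pm\mathbf 1_i$, of capacity $w_i=2(|v_i|+1)$, carrying the flows $(w_i\pm v_i)/2$. Give the added columns cost $1$ and all others cost $0$. Every $\delta_e$ is at least $u_e/4$, so this flow is centered at $g=1+\sum|c_e|u_e$.

If the optimum is positive, (1) is infeasible. Otherwise fix the final set $N$ at its bounds; by Lemma 8 it includes all the added columns. Delete dependent rows by Gaussian elimination, and restore the true costs.

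By Lemma 8, $\hat x$ is strictly feasible for the remaining problem, and $\delta_e(x)\lesssim\delta_e(\hat x)$ for every feasible $x$. Taking $x=x^g$ shows that $\hat x$ is centered at $g=1+\sum|c_e|u_e$. This starts the second run. ∎

### Proof of the Theorem

Each cycle makes $O(\log m)$ centering tests and does $\tilde O(m)$ other work. Lemmas 4, 10 and 11 give the bound $\tilde O(m^3+m^2n^{3/2})$. By a union bound, all the random computations succeed with high probability.

Given the resulting flow, the complementary slackness conditions on $y$ have at most two unknowns in each inequality. Thus (Q4) supplies the dual optimum and verifies the answer. The same check, applied to the first run, verifies a claim of infeasibility. Restart if a check fails, an operation is undefined, or the operation budget is exceeded. This makes the algorithm Las Vegas.

For rational data, choose $x^*$ and $y^*$ of polynomial length. By Cramer's rule there is a number $R$ of polynomial length with these properties:

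- each $\sigma_e(g)$ is either at least $1/R$ for all $g$, or at most $Rg$ for all $g$;
- every capacity, and every nonzero $|t_{fe}|$, lies in $[1/R,R]$.

A suitable $R\ge\Gamma$ is obtained by multiplying the numerators and denominators of the data, each increased by one in absolute value, and squaring $O(\log m)$ times.

At scale $R^{-4}$, the estimates $s$ distinguish the two kinds of branch. Call them $N$ and $B$, respectively. For this partition $\varepsilon\lesssim1/R$. A nonzero scaled entry with $f\in N$ and $e\in B$ would be $\gtrsim R$, so a well-conditioned basis has none. Also $x^*=x^\circ$ on $N$ and $c^*=0$ on $B$. The identities in Lemma 10 now give $\nu=0$, and the long step finishes the run. We may therefore cut every step off at this scale.

Round all scales and guesses to powers of two, which changes them by bounded factors. Every subroutine then starts from numbers of polynomial length. It uses only products of polynomially many such numbers, basis solutions, and the rounded programs of Lemma 3, whose nonbasic flows may be kept at multiples of $w_e/H$. All numbers therefore have polynomial length. ∎

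## REFERENCES

1. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, "Interior Point Methods Are Not Worse than Simplex," arXiv:2206.08810.
2. A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-Weight Single-Source Shortest Paths in Near-Linear Time," arXiv:2203.03456.
3. D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A Strongly Polynomial Algorithm for Linear Programs with at Most Two Nonzero Entries per Row or Column," *Proc. STOC*, 1561–1572 (2024).
4. ———, "Solving Classes of Linear Programs with Strongly Polynomial Straight Line Complexity in Strongly Polynomial Time," arXiv:2610.26073.
5. D. Dadush, B. Natura, and L. A. Végh, "Revisiting Tardos's Framework for Linear Programming: Faster Exact Solutions Using Approximate Solvers," *Proc. FOCS* (2020).
6. S. I. Daitch and D. A. Spielman, "Faster Approximate Lossy Generalized Flow via Interior Point Algorithms," *Proc. STOC* (2008).
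7. A. V. Goldberg, S. A. Plotkin, and É. Tardos, "Combinatorial Algorithms for the Generalized Circulation Problem," *Math. Oper. Res.* **16** (1991).
8. D. S. Hochbaum, "Monotonizing Linear Programs with up to Two Nonzeroes per Column," *Oper. Res. Lett.* **32** (2004).
9. D. S. Hochbaum and J. Naor, "Simple and Fast Algorithms for Linear and Integer Programs with Two Variables per Inequality," *SIAM J. Comput.* **23** (1994).
10. W. S. Jewell, "Optimal Flow Through Networks with Gains," *Oper. Res.* **10** (1962).
11. S. Jiang, M. Kapralov, L. Li, and A. Sidford, "Generalized Flow in Nearly-Linear Time on Moderately Dense Graphs," arXiv:2510.17740.
12. P. N. Klein and S. Subramanian, "A Randomized Parallel Algorithm for Single-Source Shortest Paths," *J. Algorithms* **25** (1997).
13. Y. Li, J. Tang, and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations," arXiv:2612.15390.
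14. N. Olver and L. A. Végh, "A Simpler and Faster Strongly Polynomial Algorithm for Generalized Flow Maximization," *J. ACM* **67** (2020).
15. T. Radzik, "Fractional Combinatorial Optimization," *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998.
16. É. Tardos, "A Strongly Polynomial Minimum Cost Circulation Algorithm," *Combinatorica* **5** (1985).
17. S. A. Vavasis and Y. Ye, "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix," *Math. Programming* **74** (1996).
18. L. A. Végh, "A Strongly Polynomial Algorithm for Generalized Flow Maximization," *Math. Oper. Res.* **42** (2017).
19. K. D. Wayne, "A Polynomial Combinatorial Algorithm for Generalized Minimum Cost Flow," *Math. Oper. Res.* **27** (2002).
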